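\documentclass[twocolumn,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{conjecture}[thm]{Conjecture}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{A Gap in the Data Processing Inequality\\ on Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A regret function is called $\kappa$-monotone if no affine map of the
state space into itself increases it by more than a factor $\kappa$.
We study regret functions that are generated by a continuous convex
function and that are unbounded, as information divergence is. On a
simplex one can have $\kappa=1$. We prove that on every other polytope
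$\kappa\geq3/2$, however close the polytope is to a simplex or to a
quantum state space. If this polytope is simple then $\kappa$ is at
least the golden ratio, and the regular pentagon attains this value. On
a simple polytope the optimal factor is the larger of an explicit corner
constant and the optimal factor among all non-zero regret functions.
This gives the exact value for regular polygons and for products of
simplices. For bounded regret functions there is no gap.
\end{abstract}

\section{Introduction}

In a generalized probabilistic theory the states of a system form a
convex set, and one would like to know on which convex sets information
can be measured as it is in probability theory and in quantum theory.
Harremo\"es \cite{H17} approached this question through the regret
functions of convex optimization problems. He related the data
processing inequality, and the weaker sufficiency condition of
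\cite{Jiao}, to spectral sets and Jordan algebras. The subject is
continued in \cite{Hspin,Hthermo}, and the strongly symmetric spectral
sets were classified in \cite{BH}. The conditions in these papers are
exact. Since no experiment determines a state space exactly, we ask how
far the data processing inequality can be relaxed before new state
spaces appear.

We allow a transformation to increase the regret by a factor $\kappa$.
One might expect that a state space close to a simplex or to a set of
density matrices admits a factor close to 1. For polytopes this is
false, provided that the regret is generated by a continuous convex
function and is unbounded. Every polytope other than a simplex then
requires $\kappa\geq3/2$, in any dimension. A simple polytope other than
a simplex requires $\kappa\geq(1+\sqrt5)/2$, and this is best possible
(Theorem~\ref{thm:gap} and Example~\ref{ex:pentagon}). We do not know
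whether $3/2$ is best possible for polytopes that are not simple. A
matching construction gives a formula for the optimal factor on simple
polytopes (Theorem~\ref{thm:formula}). For instance, the optimal factor
of the regular $n$-gon tends to 2, while that of the disc is 1.

The closest earlier results are qualitative. Barnum et al.\ \cite{Bar10}
showed that the mixing entropy is not concave on a polytope that is not
a simplex. Pfister and Wehner \cite{PW} showed that such polytopes
violate a principle about disturbance by measurements, also in an
approximate form whose tolerance depends on the polytope. Optimal data
processing constants have been found for specified families of matrix
divergences \cite{TT}. Here the divergence is optimized as well, and the
gap is an absolute constant.

\section{Regret functions}

\subsection{States and transformations}

A \emph{state space} $\cS$ is a compact convex set of finite dimension
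$d\geq1$. As in \cite{H17} we regard it as the set of elements of trace
1 in a cone in a vector space of dimension $d+1$. Affine functions on
$\cS$ are then linear functionals. A \emph{test} is an affine function
from $\cS$ to $[0,1]$, and a \emph{transformation} is an affine map of
$\cS$ into itself. A transformation is \emph{binary} if it performs a
test $\psi$ and then prepares one of two states,
\[
\Phi(\rho)=(1-\psi(\rho))\,\sigma_0+\psi(\rho)\,\sigma_1 .
\]

\subsection{Approximate monotonicity}

\begin{defn}[\cite{Hspin}]
Let $F:\cS\to\mathbb{R}$ be continuous and convex. The \emph{regret
function} generated by $F$ is
\[
D_F(\rho,\sigma)=F(\rho)-F(\sigma)-F'(\sigma;\rho-\sigma),
\]
where $F'(\sigma;y)$ is the one-sided derivative in the direction $y$.
It takes values in $[0,\infty]$, and it is \emph{unbounded} if its
supremum is infinite.
\end{defn}

For differentiable $F$ this is the Bregman divergence. A regret function
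is unbounded as soon as it dominates a positive multiple of the binary
information divergence on a single segment.

\begin{defn}
The regret function $D_F$ is \emph{$\kappa$-monotone} if
\begin{equation}\label{eq:dpi}
D_F(\Phi(\rho),\Phi(\sigma))\leq\kappa\, D_F(\rho,\sigma)
\end{equation}
for all states $\rho,\sigma$ and all transformations $\Phi$. The infimum
of such $\kappa$ over all non-affine $F$ is denoted $\kappa_0(\cS)$. The
infimum over all $F$ with unbounded regret is denoted
$\kappa_\infty(\cS)$.
\end{defn}

Clearly $1\leq\kappa_0\leq\kappa_\infty$. Information divergence is
monotone under positive trace preserving maps \cite{MHR}. Hence
$\kappa_\infty=1$ for simplices and for real or complex density
matrices, and in particular for the disc.

\begin{prop}\label{prop:convex}
For a given $\Phi$, inequality (\ref{eq:dpi}) holds for all states if
and only if $h=\kappa F-F\circ\Phi$ is convex.
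\end{prop}
\begin{IEEEproof}
The left side of (\ref{eq:dpi}) is $D_{F\circ\Phi}(\rho,\sigma)$. If $h$
is convex then $\kappa D_F=D_{F\circ\Phi}+D_h\geq D_{F\circ\Phi}$.
Conversely, restrict the functions to a segment. Both $F$ and
$F\circ\Phi$ are differentiable along it except at countably many
points. At the other points (\ref{eq:dpi}) says that $h$ lies above its
tangent. A continuous function with a supporting line at a dense set of
points is convex.
\end{IEEEproof}

\begin{example}\label{ex:quad}
Assume that $B\subseteq\cS-\cS\subseteq\lambda B$, where $B$ is a
Euclidean ball centered at the origin. The linear part of a
transformation maps $\cS-\cS$ into itself, so its norm is at most
$\lambda$. Thus squared Euclidean distance is $\lambda^2$-monotone. By
John's theorem \cite{John} the Euclidean structure can be chosen with
$\lambda^2\leq d$, so $\kappa_0\leq d$. For the regular $n$-gon we get
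$\kappa_0\leq1/\cos^2(\pi/n)$, which tends to 1. Therefore bounded
regret functions have no gap on polytopes.
\end{example}

\section{Dominating functions}

\subsection{A consequence of unbounded regret}

Among the tests that vanish on a given density matrix there is a largest
one, namely the projection onto the kernel. We show that approximate
monotonicity forces an approximate version of this property on any state
space.

\begin{thm}\label{thm:dom}
Assume that $D_F$ is unbounded and satisfies (\ref{eq:dpi}) for all
binary transformations. For every state $\omega$ there is an affine
function $\ell$ with $\ell(\omega)=0$ such that
\[
\psi\leq\ell\leq\kappa\quad\text{on }\cS
\]
for all tests $\psi$ with $\psi(\omega)=0$.
\end{thm}
\begin{IEEEproof}
Put $M=\max F-\min F$. By a \emph{profile} we mean a function
$f(t)=F((1-t)\sigma_0+t\sigma_1)$ on $[0,1]$, where $\sigma_0$ and
$\sigma_1$ are states. For $0<t\leq1/2$ define
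\[
\Lambda(t)=\sup_f\bigl(-f_+'(t)\bigr),
\]
where the supremum is over all profiles and $f'_+$ is the right
derivative. Convexity gives $\Lambda(t)\leq M/t$. For a fixed profile,
$-f'_+(t)$ tends to $-f'_+(0)\geq D_F(\sigma_1,\sigma_0)-M$ as $t\to0$.
Since $D_F$ is unbounded, $\Lambda(t)\to\infty$.

Let $\sigma$ and $\rho$ be states, let $\psi$ be a test with
$\psi(\omega)=0$, and put $x=(1-t)\omega+t\sigma$. For $0<s\leq1/2$ the
point $x_s=x+s(\rho-\omega)$ is a state. For any profile $f$ the
function $h=\kappa F-f\circ\psi$ is convex by
Proposition~\ref{prop:convex}. Hence $h(x_s)-h(x)\leq Cs$, where
$C=2(\kappa+1)M$. Since $\psi(x)\leq t$ and $f$ is convex, we get
\begin{align*}
\kappa\bigl(F(x_s)-F(x)\bigr)
&\leq Cs+f\bigl(\psi(x)+s\psi(\rho)\bigr)-f\bigl(\psi(x)\bigr)\\
&\leq Cs+f\bigl(t+s\psi(\rho)\bigr)-f(t).
\end{align*}
We divide by $s$, let $s\to0$, and optimize over $f$. This gives
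\begin{equation}\label{eq:slope}
\kappa F'(x;\rho-\omega)\leq C-\Lambda(t)\psi(\rho).
\end{equation}

Now assume that $\sigma-\omega=\sum_j\lambda_j(\rho_j-\omega)$ is a
finite sum with $\lambda_j>0$ and $\rho_j\in\cS$. Let $\psi_j$ be tests
that vanish at $\omega$. By the definition of $\Lambda$ we have
$F'(x;\sigma-\omega)\geq-\Lambda(t)$. The directional derivative of a
convex function is sublinear, so (\ref{eq:slope}) implies
\[
-\kappa\Lambda(t)\leq\sum_j\lambda_j\bigl(C-\Lambda(t)\psi_j(\rho_j)\bigr).
\]
Dividing by $\Lambda(t)$ and letting $t\to0$ we obtain
\begin{equation}\label{eq:sum}
\sum_j\lambda_j\psi_j(\rho_j)\leq\kappa .
\end{equation}

Consider the convex cone in $\mathbb{R}^d\times\mathbb{R}$ generated by
the pairs $(\rho-\omega,\psi(\rho))$, where $\rho\in\cS$ and $\psi$ is a
test with $\psi(\omega)=0$. By (\ref{eq:sum}) it is disjoint from the
convex set $(\cS-\omega)\times(\kappa,\infty)$. Hence some non-zero
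linear functional $(y,z)\mapsto\alpha z-L(y)$ is non-positive on the
cone and non-negative on the second set. It follows that $\alpha\geq0$
and
\[
\alpha\psi(\rho)\leq L(\rho-\omega)\leq\alpha\kappa
\]
for all such $\rho$ and $\psi$. If $\alpha=0$ then $L=0$, which is
excluded. We put $\ell(\rho)=L(\rho-\omega)/\alpha$.
\end{IEEEproof}

\subsection{Balanced sets and separable states}

The theorem applies directly to two kinds of state spaces that are
discussed in \cite{H17}.

\begin{example}
Assume that $\cS$ is centrally symmetric and that some point $\omega$
lies on more than one supporting hyperplane. Let $\omega'$ be the
antipodal point, and let $T$ be the set of tests with $\psi(\omega)=0$
and $\psi(\omega')=1$. A non-negative affine function that vanishes at
$\omega$ has its maximum at $\omega'$, so it is a multiple of an element
of $T$. With $\ell$ from Theorem~\ref{thm:dom} we get
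$\ell-T\subseteq(\ell(\omega')-1)\,T$. The set $T$ has finite positive
diameter, so $\ell(\omega')\geq2$. Hence $\kappa_\infty\geq2$, even if
$\cS$ is very close to a ball.
\end{example}

\begin{example}
Let $\cS$ be the set of separable states on
$\mathbb{C}^m\otimes\mathbb{C}^n$ with $m,n\geq2$, and let
$\omega=|00\rangle\langle00|$. For $|\zeta|=1$ the formula
$x\otimes y\mapsto|x_0y_1+\zeta x_1y_0|^2$ on pure product states
defines a test on $\cS$, by the Cauchy--Schwarz inequality. This test
vanishes at $\omega$. Let $x$ and $y$ be of the form
$\sqrt{1-p}\,|0\rangle+e^{i\theta}\sqrt p\,|1\rangle$ with the same $p$
and arbitrary phases. A suitable $\zeta$ shows that $\ell\geq4p(1-p)$ at
$x\otimes y$. The average of these states over both phases is diagonal,
and it has weight $(1-p)^2$ on $\omega$. Thus
$4p(1-p)\leq\kappa(2p-p^2)$, and letting $p\to0$ gives
$\kappa_\infty\geq2$.
\end{example}

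\section{The gap on polytopes}

\subsection{Corners}

From now on $\cS$ is a polytope; see \cite{Ziegler} for the standard
facts that we use. For each facet $i$ let $\phi_i$ be the test that
vanishes on the facet and has maximum 1, and let $w_i$ be a state with
$\phi_i(w_i)=1$. A face of codimension $k$ lies in at least $k$ facets,
and we call it \emph{simple} if it lies in exactly $k$ facets. A
polytope is simple if all its non-empty faces are simple. In particular
all polygons are simple.

\begin{cor}\label{cor:corner}
Under the assumptions of Theorem~\ref{thm:dom}, every simple face $G$
satisfies
\[
\sum_{i\supseteq G}\phi_i\leq\kappa\quad\text{on }\cS .
\]
\end{cor}
\begin{IEEEproof}
Choose $\omega$ in the relative interior of $G$. Since $\ell\geq0$ and
$\ell(\omega)=0$, the function $\ell$ vanishes on $G$. The $\phi_i$ with
$i\supseteq G$ form a basis of the affine functions that vanish on $G$,
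so $\ell=\sum_{i\supseteq G}\lambda_i\phi_i$. For each such $i$ there is
a state near $\omega$ at which $\phi_i$ is the only non-zero function in
this basis. Hence $\ell\geq\phi_i$ implies $\lambda_i\geq1$.
\end{IEEEproof}

\begin{thm}\label{thm:gap}
Let $\cS$ be a polytope that is not a simplex. Assume that $D_F$ is
unbounded and satisfies (\ref{eq:dpi}) for all binary transformations.
Then $\kappa\geq3/2$. If $\cS$ is simple then
\[
\kappa\geq\frac{1+\sqrt5}{2}.
\]
\end{thm}

The proof is given at the end of this section. It examines the
two-dimensional faces of an auxiliary simple polytope $Q$. In
Lemmas~\ref{lem:five} and \ref{lem:four} we assume the following.

The polytope $Q$ is simple of dimension $r\geq2$, and it is the section
$\{\ell=1\}$ of a cone $K$ in a vector space of dimension $r+1$. Its
facets are given by linear functionals $\phi_i$ with
$0\leq\phi_i\leq\ell$ on $K$. There are points $w_i\in K$ and numbers
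$U$ and $c$ such that $\phi_i(w_i)=1$, $\ell(w_i)\leq U$, and
\begin{equation}\label{eq:c}
\sum_{k\ni v,\ k\neq i}\phi_k(w_i)\leq c
\end{equation}
for every vertex $v$ of $Q$ and every facet $i\ni v$. Note that
$1\leq\ell(w_i)\leq U$.

\subsection{Faces with at least five edges}

\begin{lem}\label{lem:polygon}
A convex polygon with at least five edges has an edge $[v,v']$ with the
following property. Let $g$ and $g'$ be the affine functions that vanish
on the other edge at $v$ and on the other edge at $v'$, respectively,
normalized by $g(v')=g'(v)=1$. Then $g+g'\geq2$ at some vertex.
\end{lem}
\begin{IEEEproof}
Let $v_1,\dots,v_n$ be the vertices in cyclic order. For a point $x$ of
the polygon let $A_k(x)$ be the area of the triangle $v_kv_{k+1}x$, and
let $T_k$ be the area of $v_{k-1}v_kv_{k+1}$. For the edge
$[v_k,v_{k+1}]$ we have $g=A_{k-1}/T_k$ and $g'=A_{k+1}/T_{k+1}$. Put
\[
a_k=T_{k+2}/T_{k+1},\qquad b_k=T_{k-1}/T_k .
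\]
Since $b_{k+2}=1/a_k$ we have $\sum_k(a_k+b_k)\geq2n$. Choose $k$ with
$a_k+b_k\geq2$. Reversing the orientation interchanges the two ratios of
this edge, so we may assume that $a_k\geq1$.

We have $g'(v_{k+3})=a_k$, $g(v_{k+1})=1$, and $g(v_{k-2})=b_k$. Since
$n\geq5$, the vertex $v_{k+3}$ lies on the boundary arc from $v_{k+1}$
to $v_{k-2}$ that avoids the edge $[v_{k-1},v_k]$. The superlevel sets
of $g$ on the boundary are connected, so $g(v_{k+3})\geq\min\{1,b_k\}$.
Finally $a_k+\min\{1,b_k\}\geq2$.
\end{IEEEproof}

\begin{lem}\label{lem:five}
If $Q$ has a two-dimensional face with at least five edges, then
$c(U+c)\geq1$.
\end{lem}
\begin{IEEEproof}
We may assume that $2c^2\leq1$, since otherwise the claim follows from
$U\geq1$. Let $P$ be the face and let $[v,v']$ be the edge given by
Lemma~\ref{lem:polygon}. Let $I$ be the set of the $r-1$ facets that
contain this edge. Let $i$ be the remaining facet at $v$ and $j$ the
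remaining facet at $v'$. With $a=1/\phi_i(v')$ and $b=1/\phi_j(v)$, the
functional $a\phi_i+b\phi_j-\ell$ vanishes on the edge. Therefore
\begin{equation}\label{eq:edge}
a\phi_i+b\phi_j=\ell+\sum_{l\in I}\gamma_l\phi_l
\end{equation}
for some real numbers $\gamma_l$. On $P$ the left side is $g+g'$, we
have $\ell=1$, and all but one of the $\phi_l$ vanish. Since
$\phi_l\leq\ell$, Lemma~\ref{lem:polygon} implies that
$\gamma=\max_l\gamma_l\geq1$.

Put $R=U+c\gamma$. Evaluating (\ref{eq:edge}) at $w_i$ and $w_j$ and
using (\ref{eq:c}) gives $a\leq R$ and $b\leq R$. Evaluating at $w_l$
for $l\in I$ gives $0\leq U+\gamma_l+c\gamma$, so $\gamma_l\geq-R$.

Choose $k\in I$ with $\gamma_k=\gamma$, and put
$\theta=\sum_{l\in I\setminus\{k\}}\phi_l(w_k)$. Inequality (\ref{eq:c})
at $v$ and at $v'$ shows that $\phi_i(w_k)$ and $\phi_j(w_k)$ are at
most $c-\theta$. Evaluating (\ref{eq:edge}) at $w_k$ we get
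\[
1+\gamma-R\theta\leq2R(c-\theta).
\]
Thus $1+\gamma\leq2cR=2cU+2c^2\gamma$. Since $\gamma\geq1$ and
$2c^2\leq1$, this implies $2-2c^2\leq2cU$.
\end{IEEEproof}

\subsection{Triangles and quadrilaterals}

\begin{lem}\label{lem:four}
If $Q$ has a quadrilateral face, then $c\geq1/2$.
\end{lem}
\begin{IEEEproof}
Let $J$ be the set of the $r-2$ facets that contain the face. Let
$1,2,3,4$ be the facets that cut out its edges, in cyclic order. These
$r+2$ functionals satisfy a non-trivial linear relation
\[
\sum_{k=1}^4\alpha_k\phi_k+\sum_{l\in J}\alpha_l\phi_l=0 .
\]
The $\phi_l$ with $l\in J$ are independent, so
$\alpha_1,\dots,\alpha_4$ are not all zero. Evaluation at the four
vertices shows that they are all non-zero and have alternating signs.

Scale the relation so that a coefficient of largest modulus is
$\alpha_i=1$. Number the edges so that $\alpha_2$ and $\alpha_4$ are
negative. Then $i\in J\cup\{1,3\}$. Hence $J\cup\{i,2\}$ is contained in
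the set of facets at one vertex, and so is $J\cup\{i,4\}$. Put
$\theta=\sum_{l\in J\setminus\{i\}}\phi_l(w_i)$. Evaluating the relation
at $w_i$ and using (\ref{eq:c}) gives
\[
1\leq\phi_2(w_i)+\phi_4(w_i)+\theta\leq2(c-\theta)+\theta\leq2c .
\]
\end{IEEEproof}

A simple polytope whose two-dimensional faces have at most four edges is
combinatorially a product of simplices \cite{Wiemeler}. We need only the
following consequence, for which we include a proof.

\begin{lem}\label{lem:product}
Assume that all two-dimensional faces of a simple polytope have at most
four edges. For every vertex $w$, the facets that do not contain $w$
have a common vertex. If all two-dimensional faces are triangles, the
polytope is a simplex.
\end{lem}
\begin{IEEEproof}
In a simple polytope any two edges at a vertex span a two-dimensional
face. Let $\mathcal N(v)$ be the set of facets that contain $v$ or a
neighbor of $v$. Consider a path $v,v',v''$ in the graph, and let $P$ be
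the face spanned by its two edges. A facet containing $v'$ or $v''$
contains an edge of $P$, and every edge of $P$ contains $v$ or a
neighbor of $v$. Hence $\mathcal N(v')\subseteq\mathcal N(v)$. The graph
is connected, so every facet belongs to $\mathcal N(w)$.

Let $j_1,\dots,j_m$ be the facets that do not contain $w$. Then there
are distinct facets $i_1,\dots,i_m$ containing $w$ such that the edge at
$w$ that leaves $i_a$ ends in $j_a$. Move from $w$ along the edge that
leaves $i_1$. For $a>1$ the face spanned by the edges that leave $i_1$
and $i_a$ is a quadrilateral, with edges in $i_1,i_a,j_1,j_a$ in cyclic
order. Therefore, at the new vertex, the edge that leaves $i_a$ still
ends in $j_a$. Repeating the step with $i_2,\dots,i_m$ we arrive at a
vertex in $j_1\cap\dots\cap j_m$.

If all two-dimensional faces are triangles, then any two neighbors of a
vertex are adjacent and the graph is complete. Each vertex has as many
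neighbors as the dimension, so the polytope is a simplex.
\end{IEEEproof}

\subsection{Proof of the gap}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:gap}]
Put $c=\kappa-1$. First assume that $\cS$ is simple. We take $Q=\cS$,
let $\ell$ be the trace, and put $U=1$. Corollary~\ref{cor:corner} gives
(\ref{eq:c}). If some two-dimensional face has at least five edges, then
Lemma~\ref{lem:five} gives $\kappa(\kappa-1)\geq1$, which is the desired
bound.

Otherwise Lemma~\ref{lem:product} and Corollary~\ref{cor:corner} show
that the sum of \emph{all} the $\phi_k$ is at most $\kappa$ at every
vertex, and hence on $\cS$. There are more than $d+1$ facets, so there
is a relation $\sum_k\alpha_k\phi_k=0$ in which a coefficient of largest
modulus is $\alpha_i=1$. Evaluation at $w_i$ gives
$1\leq\sum_{k\neq i}\phi_k(w_i)\leq c$. In this case $\kappa\geq2$.

Next assume that $\cS$ is not simple. Let $G$ be a non-empty face that
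is maximal among the faces that are not simple, and let $r+1$ be its
codimension. Apply Theorem~\ref{thm:dom} at a point in the relative
interior of $G$. The resulting $\ell$ vanishes on $G$, and
$\phi_i\leq\ell\leq\kappa$ for all $i\supseteq G$.

Let $K$ be the image of the positive cone in the quotient by the linear
span of $G$. The facets of $K$ are given by the $\phi_i$ with
$i\supseteq G$, and $\ell$ is positive on $K\setminus\{0\}$. Hence
$Q=K\cap\{\ell=1\}$ is a polytope of dimension $r$. Its vertices
correspond to the faces of $\cS$ of codimension $r$ that contain $G$,
and these faces are simple by the choice of $G$. So $Q$ is simple, and
Corollary~\ref{cor:corner} gives (\ref{eq:c}) for the images of the
states $w_i$. We may take $U=\kappa$.

Since $G$ is not simple, $Q$ has more than $r+1$ facets. Thus $r\geq2$
and $Q$ is not a simplex. By Lemma~\ref{lem:product} it has a
two-dimensional face with at least four edges. If this face is a
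quadrilateral then $c\geq1/2$ by Lemma~\ref{lem:four}. Otherwise
Lemma~\ref{lem:five} gives $c(1+2c)\geq1$, and again $c\geq1/2$.
\end{IEEEproof}

\section{Optimal regret functions}

\subsection{A formula for simple polytopes}

\begin{defn}
The \emph{corner constant} of a simple polytope is
\[
s(\cS)=\max_{v,w}\sum_{i\ni v}\phi_i(w),
\]
where $v$ and $w$ range over the vertices.
\end{defn}

\begin{thm}\label{thm:formula}
For every simple polytope
\[
\kappa_\infty(\cS)=\max\{s(\cS),\kappa_0(\cS)\}\leq d .
\]
If $s(\cS)>\kappa_0(\cS)$ then the infimum defining $\kappa_\infty(\cS)$
is attained.
\end{thm}

The construction uses the function $E=\sum_i\phi_i\ln\phi_i$, which up
to a factor is the potential of Guillemin \cite{Guillemin}. Its regret
is unbounded, and its Hessian is $\sum_i(\mathrm d\phi_i)^2/\phi_i$.

\begin{lem}\label{lem:hess}
Let $\Phi$ be a transformation, put $\psi_i=\phi_i\circ\Phi$, and let
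$I$ be a set of facets. In the interior of $\cS$ we have
\[
\sum_{i\in I}\frac{(\mathrm d\psi_i)^2}{\psi_i}\leq
\Bigl(\max_{\cS}\sum_{i\in I}\phi_i\Bigr)
\sum_j\frac{(\mathrm d\phi_j)^2}{\phi_j},
\]
where terms with $\psi_i\equiv0$ are omitted.
\end{lem}
\begin{IEEEproof}
By Farkas' lemma $\psi_i=\sum_jT_{ij}\phi_j$ with $T_{ij}\geq0$. The
Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\frac{(\mathrm d\psi_i)^2}{\psi_i}\leq
\sum_jT_{ij}\frac{(\mathrm d\phi_j)^2}{\phi_j}.
\end{equation}
Evaluation at $w_j$ shows that $T_{ij}\leq\phi_i(\Phi(w_j))$. Now sum
over $i\in I$.
\end{IEEEproof}

\begin{lem}\label{lem:strong}
If $F$ is not affine and $D_F$ is $\kappa$-monotone, then
$F-\mu\|\cdot\|^2$ is convex for some $\mu>0$. Here $\|\cdot\|$ is any
Euclidean norm.
\end{lem}
\begin{IEEEproof}
Choose a profile $f$ that is not affine, and choose $\eta\in(0,1/4)$
with $\delta=f_+'(1-2\eta)-f_+'(2\eta)>0$. The function
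\[
\tilde f(y)=\int_\eta^{1-2\eta}f(t+\eta y)\,\mathrm dt,\qquad 0\leq y\leq1,
\]
has a Lipschitz derivative, and $\tilde f''\geq\eta^2\delta$ almost
everywhere. If $\psi$ is a test then so is $t+\eta\psi$. By
Proposition~\ref{prop:convex} and integration over $t$, the function
$\kappa F-\tilde f\circ\psi$ is convex. Hence so is
$\kappa F-\eta^2\delta\psi^2/2$. Average over $d$ tests with linearly
independent differentials.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:formula}]
Write $s=s(\cS)$. Corollary~\ref{cor:corner} gives
$\kappa_\infty\geq\max\{s,\kappa_0\}$. Each vertex lies in $d$ facets,
so $s\leq d$, and $\kappa_0\leq d$ by Example~\ref{ex:quad}. It remains
to construct an unbounded $\kappa$-monotone regret function whenever
$\kappa\geq s$ and $\kappa>\kappa_0$.

By compactness there is $\eta>0$ such that, at every state, the facets
with $\phi_i<\eta$ have a common vertex. Let $\Phi$ be a transformation
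and let $x$ be an interior point. Apply Lemma~\ref{lem:hess} at $x$ to
the set $I$ of facets with $\phi_i(\Phi(x))<\eta$. The maximum in the
lemma is at most $s$. The remaining terms in the Hessian of $E\circ\Phi$
are bounded by a constant independent of $x$ and $\Phi$, because the
differentials of tests are uniformly bounded. Hence there is a constant
$C$ such that
\[
sE-E\circ\Phi+C\|\cdot\|^2
\]
is convex for every $\Phi$.

Choose a non-affine $F_0$ whose regret is $\kappa'$-monotone with
$\kappa'<\kappa$, and put $F=F_0+\varepsilon E$. Then
\begin{align*}
\kappa F-F\circ\Phi={}&(\kappa'F_0-F_0\circ\Phi)+\varepsilon(\kappa-s)E\\
&+\varepsilon\bigl(sE-E\circ\Phi+C\|\cdot\|^2\bigr)\\
&+\bigl((\kappa-\kappa')F_0-\varepsilon C\|\cdot\|^2\bigr).
\end{align*}
The first three terms are convex. By Lemma~\ref{lem:strong} the last
term is convex for small $\varepsilon>0$, independently of $\Phi$. Thus
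$D_F$ is $\kappa$-monotone, and it is unbounded because
$D_F\geq\varepsilon D_E$.
\end{IEEEproof}

\subsection{Exact values}

\begin{example}
Let $\cS$ be a product of $k$ simplices of positive dimension. Two
vertices that differ in every factor show that $s=k$. We have
$\sum_i\phi_i=k$, so Lemma~\ref{lem:hess} applied to all facets shows
that $D_E$ is $k$-monotone. Hence $\kappa_\infty=k$. In particular the
cube attains the upper bound $d$ of Theorem~\ref{thm:formula}.
\end{example}

\begin{example}\label{ex:regular}
Regular polygons are common test cases for probabilistic theories
\cite{Janotta}. For the regular $n$-gon with $n\geq4$ we have
\[
\kappa_\infty=
\begin{cases}
2 & \text{for even }n,\\
2\cos(\pi/n) & \text{for odd }n.
\end{cases}
\]
For even $n$, two adjacent facet tests both equal 1 at the opposite
vertex, so $s=2$. For odd $n$, place the vertices $w_i$ on the unit
circle in cyclic order. Then
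\[
\phi_i(x)=\frac{\cos(\pi/n)+\langle x,w_i\rangle}{1+\cos(\pi/n)} .
\]
The maximum of $\phi_i+\phi_{i+1}$ is attained at $w_i$ and equals
$2\cos(\pi/n)$. In both cases $\kappa_0\leq1/\cos^2(\pi/n)\leq s$, so
the claim follows from Theorem~\ref{thm:formula}.
\end{example}

For the pentagon the optimum is attained by the information divergence
of a single measurement.

\begin{example}\label{ex:pentagon}
Let $\cS$ be the regular pentagon and put $c=(\sqrt5-1)/2$. Then
$\phi_j(w_k)$ equals $1$, $c$, or $0$ when the cyclic distance between
$j$ and $k$ is $0$, $1$, or $2$. The tests $\phi_j/\sqrt5$ form a
measurement, and $D_E/\sqrt5$ is the information divergence between its
outcome distributions. We show that $D_E$ is $(1+c)$-monotone.

Let $\Phi$ be a transformation and put $\psi_i=\phi_i\circ\Phi$. The
function $\psi_i-\min\psi_i$ vanishes at a vertex. Therefore it equals
$\sum_jT_{ij}\phi_j$ with $T_{ij}\geq0$, where for each $i$ at most two
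coefficients are non-zero and these are consecutive. Subtracting the
minimum can only increase $(\mathrm d\psi_i)^2/\psi_i$, so (\ref{eq:cs})
holds with these coefficients. If $T_{ij}>0$ then
\[
\psi_i(w_j)-\psi_i(w_{j+2})=T_{ij}+c\,T_{i,j-1}\geq T_{ij}.
\]
Consequently
\[
\sum_iT_{ij}\leq\max_{\rho,\sigma\in\cS}
\sum_i\bigl(\phi_i(\rho)-\phi_i(\sigma)\bigr)_+ .
\]
By convexity the maximum is attained at a pair of vertices. The sum is
$1$ for adjacent vertices and $1+c$ for non-adjacent vertices. Thus
$(1+c)E-E\circ\Phi$ is convex, and $1+c=(1+\sqrt5)/2$. So the second
bound of Theorem~\ref{thm:gap} cannot be improved, even if
(\ref{eq:dpi}) is required for all transformations.
\end{example}

The bound $3/2$ enters only through faces that are not simple, and we
know no polytope that attains it.

\begin{conjecture}
Every polytope that is not a simplex has
$\kappa_\infty\geq(1+\sqrt5)/2$.
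\end{conjecture}

\section{Conclusion}

For unbounded regret functions with a continuous generator, the data
processing inequality singles out the simplices among all polytopes even
when it is relaxed by any factor below $3/2$. Among simple polytopes it
can be relaxed by any factor below the golden ratio, and no further. In
particular no polytope that approximates a set of density matrices
closely inherits an almost monotone divergence of this kind. The
obstruction comes from states near the boundary, and on simple polytopes
the corner constant accounts for the whole cost of requiring unbounded
regret. The optimal gap for polytopes that are not simple remains open.

\end{document}
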